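# A Kolmogorov–Arnold Theorem for Densities with Applications to Planar Flows

Claude

*Autonomous unpublished manuscript*

## Abstract

A planar flow $x\mapsto x+u\,h(w^Tx+b)$ contains a single function of a single variable. We prove that at most $1332\,n$ such layers, with weights fixed in advance and suitable continuous activations, transform any almost everywhere positive density on $\mathbb R^n$ *exactly* into any other. Every layer is a homeomorphism, and the likelihood is given by the usual layerwise product. The linear order of the depth is optimal. Rough activations are necessary: for $n\ge2$, there is a positive Hölder continuous density that no finite composition of planar $\mathcal L$-diffeomorphisms produces from a Gaussian.

## 1. Introduction

A normalizing flow builds a density by pushing a base density through simple invertible maps. Among the simplest are the *planar flows* of Rezende & Mohamed (2015),

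$$f(x)=x+u\,h(w^Tx+b),\qquad u,w\in\mathbb R^n,\ b\in\mathbb R,\tag{1}$$

for which the volume correction in the Change of Variables Formula (CVF) is the scalar $1+w^Tu\,h'(w^Tx+b)$.

Koenen et al. (2021) showed that the activation $h$ need not be smooth. The CVF holds for all $\mathcal L$-diffeomorphisms, that is, for maps that become diffeomorphisms after closed null sets are removed. They left open whether anything is gained by giving up smoothness. Kong & Chaudhuri (2020) asked when finitely many basic flows transform one density exactly into another. For planar flows with a freely chosen activation, they gave a positive answer in dimension one, and in higher dimensions they found obstructions.

We show that the two questions are connected. If the activations may be rough, a fixed planar architecture of depth $O(n)$ represents every positive density exactly, and the CVF remains valid. If the layers must be $\mathcal L$-diffeomorphisms, no finite depth achieves this. The first statement is an analogue, for normalizing flows, of Kolmogorov's superposition theorem. It also gives an exact representation by a number of coupling layers that does not depend on the dimension.

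## 2. Background on Transport of Densities

Throughout, $n\ge2$. Let $\mathcal D\subset L^1(\mathbb R^n)$ be the complete metric space of probability densities, and let $\gamma$ be the standard Gaussian density. We call a density *positive* if it is positive almost everywhere (a.e.). The density of the pushforward of $p$ under $f$ is denoted by $f_*p$.

Exact transport is classical when multivariate functions are allowed, for example in triangular maps (Bogachev et al., 2005). For layers built from univariate functions, the universality theorems we know of are approximate. Gaussianization is universal as the depth tends to infinity (Chen & Gopinath, 2000; Meng et al., 2020). One-neuron ReLU dynamics are universal in total variation (Ruiz-Balet & Zuazua, 2024) and, under a tail condition, in relative entropy (Álvarez-López et al., 2025). See Geshkovski & Ruiz-Balet (2026) and Álvarez-López et al. (2026) for further results of this kind. At bounded depth, Koehler et al. (2021) obtain approximation in the Wasserstein distance with three affine couplings, whose conditioners are multivariate.

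Kolmogorov (1957) writes every continuous function on a cube as a superposition of continuous univariate functions and addition. Applying this to the components of a transport map does not produce a flow, because the resulting layers change the dimension and have no volume correction. Closer to flows, Abért & Keleti (2002) and Komjáth (2002) factor every permutation of the plane into boundedly many shears. Their shear functions are arbitrary, so the layers need not be measurable and need not act on densities.

## 3. Exact Representation of Densities

### 3.1. Elementary Planar Flows

We only need planar flows whose weights are standard basis vectors.

**Definition 1 (Elementary planar flow).** A map (1) with $b=0$ is *elementary* if it has one of the following two forms.

- A *shear* has $w=e_i$ and $u=e_j$ with $i\ne j$, and $h$ is continuous. We say that it *reads* $x_i$ and *writes* $x_j$.
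- A *scaling* has $u=w=e_i$, and $\psi=\mathrm{id}+h$ is an increasing, locally absolutely continuous homeomorphism of $\mathbb R$ with $\psi'>0$ a.e.

**Examples.**

1. The maps $x\mapsto x+c\,e_1\mathrm{ReLU}(x_1)$ with $c>-1$, and $(x_1,x_2)\mapsto(x_1^3,x_2)$, are scalings.
2. A shear with a nowhere differentiable activation is a volume-preserving homeomorphism, but it is not an $\mathcal L$-diffeomorphism.

The inverse of an elementary flow is elementary with the same weights. Shears preserve Lebesgue measure by Fubini's theorem, and scalings obey the one-dimensional substitution rule. Hence a composition $f=f_K\circ\dots\circ f_1$ of elementary flows satisfies the CVF

$$f_*p_Z\big(f(z)\big)=p_Z(z)\prod_{k:\;w_k^Tu_k\neq0}\big(1+h_k'(w_k^Tz_{k-1})\big)^{-1}\qquad(\text{a.e. }z),\tag{2}$$

where $z_0=z$ and $z_k=f_k(z_{k-1})$. This is the standard likelihood of a planar flow. The shear activations are never differentiated, since their weights satisfy $w^Tu=0$.

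### 3.2. The Representation Theorem

**Theorem 2 (Exact universality).** *For every $n\ge2$ there are $K\le1332\,n$ and standard basis vectors $u_1,w_1,\dots,u_K,w_K$ with the following property. For any positive densities $p_Z$ and $p_X$ on $\mathbb R^n$, there are continuous activations $h_1,\dots,h_K$ such that every $f_k(x)=x+u_kh_k(w_k^Tx)$ is elementary and*

$$(f_K\circ\dots\circ f_1)_*\,p_Z=p_X .$$

No regularity, moment or tail condition is imposed. By (2), elementary flows preserve positivity, so the class of targets cannot be enlarged.

### 3.3. Local Flexibility

We now describe the architecture. A *sweep* $\mathsf S$ consists of $2(n-1)$ shears. In its *inward half*, the layers read $x_2,\dots,x_n$ in turn and write $x_1$. In its *outward half*, they read $x_1$ and write $x_2,\dots,x_n$ in turn. The block $\mathsf M$ consists of one scaling for each coordinate. Writing concatenation as a product, put

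$$\mathsf P=\mathsf S^{27},\qquad \mathsf C=\mathsf{PMPMP},\qquad \mathsf H=\mathsf S\;\mathsf{CC}\;\mathsf S^3\;\mathsf{CC}\;\mathsf S .$$

Every layer has its own activation. The block $\mathsf H$ contains 329 sweeps and 8 blocks $\mathsf M$, hence at most $666\,n$ layers.

Let $\Theta$ be the space of all choices of activations for $\mathsf H$. Shear activations carry the topology of locally uniform convergence, and the maps $\psi$ carry that of $W^{1,1}_{\rm loc}(\mathbb R)$. For a density $\mu$, let $\Phi_\mu:\Theta\to\mathcal D$ send a choice of activations to the resulting pushforward of $\mu$.

**Theorem 3 (Local flexibility).** *Let $\mu$ be a positive density. For every non-empty open set $U\subseteq\Theta$, the closure of $\Phi_\mu(U)$ has non-empty interior in $\mathcal D$. Moreover, $\Phi_\mu(\Theta)$ is dense in $\mathcal D$.*

A category argument then shows that $\Phi_{p_Z}(\Theta)$ and $\Phi_{p_X}(\Theta)$ intersect, which gives Theorem 2 (see Appendix A). Hedberg (1971) and Kahane (1975) used Baire's theorem, in a different way, to prove Kolmogorov's theorem.

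The main work lies in the first assertion of Theorem 3 (see Appendix B for the proof). There, the activations are almost prescribed on a large interval, and the error must still be made arbitrarily small for a whole ball of targets. We use the fine digits of the coordinates as memory. Small perturbations of the shears then carry out a computation that depends on all $n$ coordinates, although each layer reads only one. This computation decides which points are compressed, and which are expanded, by rapidly oscillating scalings.

Several ingredients have predecessors. Koehler et al. (2021) also store information in fine digits, after clearing them by a strong contraction. Such a contraction is not available in a small open set $U$. We therefore compute with memory of unknown content, as in Ben-Or & Cleve (1992) and Buhrman et al. (2014). Our description of oscillations follows two-scale convergence (Nguetseng, 1989; Allaire, 1992). The two explicit maps in Lemma B.4 are a logarithmic rotation (Boshernitzan, 1993) and the extension of Maharam (1964).

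## 4. Consequences for Flow Architectures

### 4.1. Depth of Planar Flows

The order of the depth in Theorem 2 is optimal. The next lemma is a variant of a rank obstruction of Kong & Chaudhuri (2020) that needs no smoothness (see Appendix C for the proof).

**Lemma 4.** *No composition of fewer than $n$ planar maps, with arbitrary weights and Borel activations, transforms $\mathcal N(0,I)$ into $\mathcal N(0,I/4)$.*

### 4.2. Necessity of Non-smooth Activations

The roughness in Theorem 2 cannot be confined to closed null sets, even if the weights and the depth are free (see Appendix C for the proof).

**Theorem 5.** *There is an everywhere positive density $p$, Hölder continuous with exponent $1/2$ and equal to $\gamma$ outside $[0,1]^n$, such that $p\neq f_*\gamma$ for every finite composition $f$ of planar flows that are $\mathcal L$-diffeomorphisms.*

This density is represented exactly by at most $1332\,n$ planar homeomorphisms, and by no number of planar $\mathcal L$-diffeomorphisms. In particular, exact universality fails for smooth activations and for piecewise smooth ones such as ReLU.

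### 4.3. Coupling Flows

Each half of a sweep is an additive coupling layer for the splitting $x_1\mid(x_2,\dots,x_n)$. Counting the half-sweeps in $\mathsf H$ and in its reversal gives a statement in which the depth is independent of the dimension.

**Corollary 6.** *Any positive density on $\mathbb R^n$ is transformed exactly into any other by 1316 additive coupling layers and 16 coordinatewise increasing layers, arranged in a fixed order. Each component of each conditioner is a sum of continuous univariate functions.*

## 5. Conclusion

With continuous activations, planar flows of depth $O(n)$ represent precisely the positive densities and keep their likelihood formula. Planar flows that are smooth outside closed null sets do not have this property at any depth.

These are existence results. The activations depend on the two densities, the proof gives no practical training method, and the constant has not been optimized. It remains open whether the shear activations can be chosen differentiable almost everywhere, and whether radial flows satisfy a similar theorem.

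## A. Exact Representation of Densities

In the appendices, $|x|$ is the maximum norm, $\{x\}$ is the coordinatewise fractional part, and $\|\cdot\|$ is the $L^1$ norm.

**Lemma A.1.** *The space $\Theta$ is Polish and $\Phi_\mu$ is continuous. Pushforwards under shears also converge in $L^1$ when Borel activations converge a.e.*

*Proof.* The space $C(\mathbb R)$ is Polish. In $W^{1,1}_{\rm loc}(\mathbb R)$, the permitted maps $\psi$ are those that satisfy, for every integer $m\ge1$,

$$\lambda^1\big(\{\psi'\le0\}\cap[-m,m]\big)<1/m,\qquad \sup\psi>m,\qquad\inf\psi<-m .$$

These conditions are open, so they define a $G_\delta$ set. Hence $\Theta$ is Polish.

The pullback under one layer $f$ is $\rho\circ f$ for a shear and $(\rho\circ f)\,\psi'(x_i)$ for a scaling. Let $\rho$ be continuous with compact support. For shears, a.e. convergence of the activations gives a.e. convergence of the pullbacks. Their norms are constant, so they converge in $L^1$. For scalings, convergence in $W^{1,1}_{\rm loc}$ implies locally uniform convergence, and monotonicity keeps the supports in a common compact set. So these pullbacks also converge in $L^1$.

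All pullbacks are invertible isometries of $L^1$. Strong convergence therefore extends to all of $L^1$, to inverses, and to finite products. ∎

**Proof of Theorem 2, assuming Theorem 3.** Let $\mu$ be positive. By Theorem 3, the preimage under $\Phi_\mu$ of a closed nowhere dense set has empty interior. Thus preimages of meager sets are meager.

Continuous images of Polish spaces have the Baire property (Kechris, 1995, Thm. 21.6). If $\Phi_\mu(\Theta)$ were not comeager, its intersection with some non-empty open set $O\subseteq\mathcal D$ would therefore be meager. The set $\Phi_\mu^{-1}(O)$ would then be open and meager. It is non-empty because $\Phi_\mu(\Theta)$ is dense, and this contradicts Baire's theorem.

Consequently, $\Phi_{p_Z}(\Theta)$ and $\Phi_{p_X}(\Theta)$ are both comeager, so they intersect. There are thus flows $F,G$ of architecture $\mathsf H$ with $F_*p_Z=G_*p_X$. The map $G^{-1}\circ F$ transforms $p_Z$ into $p_X$. Its weights are those of $\mathsf H$, followed by the same weights in reverse order. ∎

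## B. Local Flexibility

### B.1. Reference Flow and Links

After shrinking $U$, we may assume that it is defined by

$$\sup_{|x|\le R}|h_k(x)-h_k^0(x)|<\varepsilon,\qquad |\psi_k(0)-\psi_k^0(0)|+\int_{-R}^R|\psi_k'-(\psi_k^0)'|<\varepsilon\tag{3}$$

for shears and scalings, respectively. Here $R$ is a positive integer and the centers $h_k^0,\psi_k^0$ belong to a point of $\Theta$.

We call activations satisfying (3) *admissible*, and we include Borel shear activations. These are a.e. limits of continuous admissible ones, so by Lemma A.1 they do not enlarge the closure of $\Phi_\mu(U)$.

**The reference flow.** For each shear, fix a compactly supported step function $\bar h_k$ with finitely many rational jump points and rational values, such that $|\bar h_k-h_k^0|\le\varepsilon/4$ on $[-R-1,R+1]$. For each scaling, fix a piecewise linear homeomorphism $\bar\psi_k$ satisfying (3) with $\varepsilon/2$. We take it to have finitely many pieces, rational breakpoints and coefficients, and slope $1$ near $\pm\infty$.

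Let $g_k$ be the composition of the first $k$ reference layers, and let $g$ be the composition of all of them. Each reference layer moves points by a bounded distance. Let $C_0$ be $1$ plus twice the sum of these bounds.

There is a finite partition of $\mathbb R^n$ into boxes with rational or infinite endpoints, called *tiles*, on each of which every $g_k$ has the form $z\mapsto Dz+c$. Here $D$ is a positive diagonal matrix, and $D,c$ are rational. This follows by induction on $k$. A point is *$\omega$-deep* if its distance from the boundary of its tile exceeds $\omega$. Otherwise it is *$\omega$-shallow*.

**States.** Let $\Omega=[0,1)^n$. A *state* is a non-negative function $\rho\in L^1(\mathbb R^n\times\Omega)$, and $\rho(x,\cdot)$ is its *profile* at $x$. A density is regarded as a state that does not depend on $t\in\Omega$. A *copy* of a profile is a function on a unit cube that has the same distribution. By splitting binary digits, we can extract from each coordinate $t_i$ as many independent uniform variables as we need.

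Throughout, $N$ tends to infinity along the factorials. Define

$$E_N\rho(x)=N^n\int_{I_N(x)}\rho(y,\{Nx\})\,dy,$$

where $I_N(x)$ is the cube of the grid $N^{-1}\mathbb Z^n$ containing $x$. The operator $E_N$ is an $L^1$ contraction, and $E_N\mu\to\mu$ for every density $\mu$.

A block of consecutive layers *links* $\rho$ to $\rho'$ if

$$\inf_f\|f_*E_N\rho-E_N\rho'\|\longrightarrow0,$$

where $f$ ranges over the admissible choices for that block. Three facts follow directly from this definition.

- The set of linked pairs is closed in $L^1\times L^1$.
- Links of consecutive blocks compose.
- If $\mathsf H$ links a density $\mu$ to a density $\nu$, then $\nu$ lies in the closure of $\Phi_\mu(U)$.

A *step state* is constant in $x$ on each of finitely many bounded rational boxes and vanishes elsewhere. For such a state, $E_N\rho(x)=\rho(x,\{Nx\})$ once $N$ is large.

An integrable function $x\mapsto(\rho(x,\cdot),\rho'(x,\cdot))$ on a locally finite union of rational boxes is a limit of step functions whose non-zero values lie in its range. When a hypothesis concerns only the pair of profiles at each point, it therefore suffices to establish the link for step states.

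**Labels.** We usually describe a state $\rho$ after layer $k$ by the function

$$(z,t)\mapsto\rho(g_k(z),t)\,\det Dg_k(z).$$

In other words, we label each point by the start $z$ of its reference trajectory. This change of description is isometric and preserves step states.

### B.2. Shear Blocks

**Lemma B.1 (Random shears).** *Consider a block of shears and Borel functions $H_k:\mathbb R\times[0,1)\to\mathbb R$ with $|H_k(x,\tau)-h_k^0(x)|\le\varepsilon/2$ for $|x|\le R$. For $t\in\Omega$, let $W_t$ be the block in which layer $k$, reading $x_i$, has activation $H_k(\cdot,t_i)$. In actual coordinates, the block links every state $\rho$ to the state $\rho'(\cdot,t)=(W_t)_*\rho(\cdot,t)$.*

*Proof.* Suppose first that $\rho$ and the $H_k$ are compactly supported step functions on finitely many rational boxes. Suppose also that the $H_k$ have rational values and obey the stated bound with $3\varepsilon/4$. Then $\rho'$ is a step state.

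Use the activations $x\mapsto H_k(x,\{Nx\})$. For large $N$, their values lie in $N^{-1}\mathbb Z$, so no layer changes $\{Nx\}$. The block therefore maps $x$ to $W_{\{Nx\}}(x)$, and it sends $E_N\rho$ exactly to $E_N\rho'$.

General $H_k$ are a.e. limits of such functions, and a general $\rho$ is an $L^1$ limit of such states. Lemma A.1, dominated convergence in $t$, and closedness of links finish the proof. ∎

**Lemma B.2 (Rearrangement).** *Each block $\mathsf P$ links $\alpha$ to $\beta$ whenever $\beta(z,\cdot)$ is a copy of $\alpha(z,\cdot)$ for a.e. label $z$.*

*Proof.* **Reduction to permutations.** We may assume that both states are step states, and we work in actual coordinates. Choose $\delta$, the reciprocal of an integer, so that:

- the states are constant in $x$ on the cells of the grid $\delta\mathbb Z^n$;
- the reference activations of the block are constant on the intervals of $\delta\mathbb Z$ and take values in $\delta\mathbb Z$.

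The reference layers then permute the cells by translations. Let $\mathcal C$ be the finite set of cells that carry $\alpha$. For $c\in\mathcal C$, let $\alpha_c$ be the profile on $c$, and let $\beta_c$ be the profile on the final image of $c$.

Divide $\Omega$ into $q^n$ equal cubes, indexed by $\Lambda=(\mathbb Z/q)^n$, and average the profiles over them. Decreasing rearrangement is an $L^1$ contraction. Hence the sorted lists of values of the two averaged profiles become close as $q\to\infty$. By closedness of links, we may assume that $q$ is as large as we wish, that the profiles are functions on $\Lambda$, and that

$$\beta_c(\pi_c(o))=\alpha_c(o)\qquad(o\in\Lambda)$$

for some permutations $\pi_c$ of $\Lambda$.

**Registers.** The *registers* of coordinate $i$ are finitely many base-$q$ digits of $\{Nx_i\}$, at positions $1,\,1+d,\,1+2d,\dots$. The leading registers of the $n$ coordinates form the index $o\in\Lambda$ of $\{Nx\}$. Give a layer that reads $x_i$ and writes $x_j$ the activation

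$$\bar h_k(x_i)+N^{-1}\sum_{l\ge0} a_l\,q^{-1-ld},\qquad a_l\in\{0,\dots,q-1\},$$

where the $a_l$ are arbitrary functions of $\lfloor x_i/\delta\rfloor$ and of the registers of $x_i$. For large $N$, the layer adds $a_l$ modulo $q$ to the corresponding register of $x_j$, unless a carry runs through all $d-1$ digits between two registers.

Let $K_0$ be the number of layers in the block. Each group of $d-1$ separating digits, read as an integer, increases by at most one per layer. No overflow occurs if all these integers are initially below $q^{d-1}-K_0$. Moreover, a point follows the reference sequence of cells if it starts farther than $K_0/N$ from the boundary of its cell. For any fixed number of registers, both conditions hold outside a set of arbitrarily small relative measure, once $d$ and then $N$ are large.

**Instructions.** A value $v$ can be moved to a register of another coordinate whose content $y$ is unknown. One layer replaces $v$ by $v-y$, and a layer in the opposite direction replaces $y$ by $y+(v-y)=v$. Any number of such moves can run in parallel.

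Three sweeps therefore suffice to relocate any list of variables. The outward half of the first sweep and the inward half of the second bring them to coordinate 1. The third sweep sends them to the desired coordinates. We use fresh registers as destinations.

Consequently, four sweeps can execute either of the following instructions.

- *Add to one variable any function of the others.* Place that variable on coordinate 2 and the others on coordinate 1, then use the fourth sweep.
- *Add to a variable $p\in\Lambda$, or subtract from it, the index modulo $q$ of the cell occupied between the two halves of the fourth sweep.* Place $p_2,\dots,p_n$ on coordinate 1 and $p_1$ on coordinate 2. The fourth sweep reads exactly the required coordinates.

**The program.** We use the variable $o$, a pointer $p\in\Lambda$, and two tables $A,B:\Lambda\times\Lambda\to(\mathbb Z/q)^e$. They start with whatever their registers contain. Denote the initial values by $o_0,p_0,A_0,B_0$. Table entries are ordered lexicographically, and ties are broken by a fixed rule. The program is

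$$\begin{array}{ll}
1.\quad o\leftarrow o+\arg\min_u A(p,u), \qquad & 4.\quad B\leftarrow B+A\circ\Pi^{-1},\\
2.\quad p\leftarrow p-\zeta_c, & 5.\quad p\leftarrow p+\zeta'_c,\\
3.\quad A\leftarrow A-B\circ\Pi, & 6.\quad o\leftarrow o+\arg\min_u B(p,u).
\end{array}$$

Here $\zeta_c,\zeta_c'\in\Lambda$ are the cell indices read in instructions 2 and 5 by a point that starts in $c$. For large $q$, both are injective functions of $c\in\mathcal C$. For each current value of $(o,p)$, we can thus fix a permutation $\Pi$ of $\Lambda\times\Lambda$ with

$$\Pi(p+\zeta_c,\,u)=\big(p+\zeta'_c,\ \pi_c(o-u)-o\big)\qquad\text{for all }c\in\mathcal C,\ u\in\Lambda .$$

This permutation depends only on $(o,p)$, so instructions 3 and 4 do not require knowledge of $c$.

Initially, the registers are independent and uniform on each cell. For large $e$, the row $A_0(p_0,\cdot)$ therefore has a unique minimizer $u_0$ with probability close to one. In that case the program runs as follows.

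- After instruction 2, we have $o=o_0+u_0$ and $p=p_0-\zeta_c$.
- After instruction 4, we have $B=A_0\circ\Pi^{-1}$.
- After instruction 5, the row $B(p,\cdot)$ is a permutation of $A_0(p_0,\cdot)$. Its minimizer is $\pi_c(o_0)-o$.
- After instruction 6, we have $o=\pi_c(o_0)$.

The variable $o$ now lies on coordinate 2, and three more sweeps move it back to the leading registers. In total, we have used $6\cdot4+3=27$ sweeps.

The resulting map $f$ is admissible for large $N$ and preserves volume. On the cells of $\mathcal C$, it satisfies $(E_N\beta)\circ f=E_N\alpha$ outside a set of arbitrarily small measure. The two functions are bounded, non-negative and have equal integrals. Hence their $L^1$ distance is arbitrarily small. ∎

### B.3. Changing Profiles

A *weight* is a positive probability density $a$ on $[0,1)$. For profiles $r,r'$, write $r\sim_a r'$ if they have copies $\tilde r,\tilde r'$ on $[0,1)^2$ such that $\tilde r(\tau,s)/a(s)$ and $\tilde r'(\tau,s)/a(s)$ have the same distribution under $a(s)\,d\tau\,ds$.

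**Lemma B.3.** *There is $\theta_0>0$, depending only on $U$ and the reference flow, with the following property. Consider a block $\mathsf C$. Let $\delta$ be the reciprocal of an integer such that the reference activations of its middle block $\mathsf P$ take values in $\delta\mathbb Z$. Let $(a_y)_{y\in\mathbb R}$ be a $\delta$-periodic family of weights, constant on finitely many rational intervals per period, with*

$$\frac1\delta\int_0^\delta\|a_y-1\|\,dy\le\theta_0 .\tag{4}$$

*For a label $z$, let $y(z)$ be its reference position on entering the middle block. Then $\mathsf C$ links $\alpha$ to $\beta$ whenever, for a.e. $z$, there is an index $i$ with $\alpha(z,\cdot)\sim_{a_{y_i(z)}}\beta(z,\cdot)$.*

*Proof.* Approximating separately on each region where the $n$ weights are constant, we may assume that $\alpha,\beta$ are step states.

Split $\sigma\in[0,1)$ into $(\sigma',\sigma'')$ by its odd and even binary digits. Put

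$$V_y(\tau)=\int_0^\tau a_y(\sigma'')\,d\sigma,\qquad V=V_{y_1(z)}\times\dots\times V_{y_n(z)} .$$

The Jacobian of $V$ is $J(t)=\prod_i a_{y_i(z)}(t_i'')$. For a profile $r$, the distribution of $V_*r$ is that of $r/J$ under $J\,dt$.

Regard the copies $\tilde r,\tilde r'$ from the hypothesis as functions of $(t_i',t_i'')$. The remaining factors of $J$ are independent of them. Therefore $V_*\tilde r$ and $V_*\tilde r'$ are copies of each other.

By Lemma B.2, it now suffices to prove two things. The first block $\mathsf M$ must send a copy of $\tilde r$ to a copy of $V_*\tilde r$. The second must send a copy of $V_*\tilde r'$ to a copy of $\tilde r'$.

Consider one coordinate of the first block. Take a rational interval on which $\bar\psi(x)=(j/l)x+c$, with positive integers $j,l$, and on which $v=V_{\bar\psi(x)}$ is a fixed map. Extend $v$ by $v(\tau+1)=v(\tau)+1$, and set

$$\psi(x)=\bar\psi\Big(\frac{v(Njx)}{Nj}\Big).$$

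The endpoints of all these intervals have a common denominator. For large $N$, we thus have $\psi=\bar\psi$ at the endpoints and at $0$, and the pieces form a scaling.

On the interval, $\psi$ sends a density $r(\{Njx\})$ exactly to $(l/j)\,(v_*r)(\{Nlx\})$ on the image interval. The same calculation applies in all coordinates at once. Since $\tau\mapsto\{j\tau\}$ and $\tau\mapsto\{l\tau\}$ preserve measure, this is the required link in labels.

In the second block, use the same formula with $v=V_x^{-1}$. The middle block changes reference coordinates by multiples of $\delta$, so periodicity ensures that the correct weights are used.

It remains to check admissibility. We have $\|V_y'-1\|=\|(V_y^{-1})'-1\|=\|a_y-1\|$. Hence

$$\int_{-R}^R|\psi'-\bar\psi'|=\int_{-R}^R\bar\psi'(x)\,\|a_{y}-1\|\,dx,$$

where $y=\bar\psi(x)$ in the first block and $y=x$ in the second. By (4) and $\delta\le1$, this is at most $\theta_0$ times a constant depending only on $R$ and the reference flow. It is less than $\varepsilon/2$ for small $\theta_0$. ∎

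We call two profiles *$\eta$-close* if $e^{-\eta}r\le r'\le e^{\eta}r$ outside a set of measure at most $\eta$. The exceptional set may carry any amount of mass.

**Lemma B.4 (Reshaping).** *There are $\eta_0\in(0,1)$ and $\omega>0$ such that each of the two blocks $\mathsf{CC}$ links $\alpha$ to $\beta$ under the following conditions:*

1. *for a.e. $z$, the two profiles have equal integrals;*
2. *for a.e. $\omega$-deep $z$, they have $\eta_0$-close copies.*

*Proof.* It suffices to treat one of the two blocks and then take the smaller constants.

**Constants.** Fix a rational $0<\theta<\min(1/2,\theta_0/6)$. Choose $c>0$ so large that the weight $a(s)\propto1/(s+c)$ satisfies $\|a-1\|\le\theta_0$. Put $\eta_0=\theta/(2+c)$.

Choose $\delta$ as in Lemma B.3 for both blocks $\mathsf C$. In the second of them, require also that all finite faces of the images of the tiles under $z\mapsto y(z)$ lie in hyperplanes $y_i\in\delta\mathbb Z$. For a small rational $\omega$, every shallow $z$ then has a coordinate with

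$$\operatorname{dist}(y_i(z),\delta\mathbb Z)\le\theta\delta .\tag{5}$$

We may assume that $\alpha,\beta$ are step states. Let $r,r'$ be one of their finitely many pairs of profiles, represented by copies on $[0,1)$. At deep points, we take these copies to be $\eta_0$-close.

**The first block corrects all but a small set.** At a deep point, let $\varrho(\tau)=r(\tau)/r'(\tau)$ where this ratio is defined and lies in $[e^{-\eta_0},e^{\eta_0}]$. Let $\varrho(\tau)=1$ elsewhere. Define $T(\tau,s)=(\tau,s')$ on $[0,1)^2$ by

$$\log(s'+c)\equiv\log(s+c)+\log\varrho(\tau)\pmod{\log(1+1/c)} .$$

This map preserves $a(s)\,d\tau\,ds$. Viewing $r$ as a function on the square, we obtain $r\sim_a r''$ for $r''=T_*r$.

Where no reduction modulo $\log(1+1/c)$ occurs, the Jacobian of $T$ is $\varrho$, so $r''=r/\varrho$. For each $\tau$, the remaining values of $s'$ form an interval of length at most $(1+c)\eta_0$. Thus $r''=r'$ outside a set of measure at most $(2+c)\eta_0=\theta$.

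At a shallow point, put $r''=r$. By Lemma B.3 with the constant family $a$, the first block $\mathsf C$ links $\alpha$ to a state whose profiles are copies of the $r''$.

**The second block corrects the rest.** For $\kappa>0$ and $\vartheta\in\{\theta,1\}$, define the weight

$$b^\vartheta(s)=\begin{cases}\kappa e^{\kappa s/\vartheta}/(e^\kappa-1),&s<\vartheta,\\ 1,&s\ge\vartheta.\end{cases}$$

Use $a_y=b^1$ if $\operatorname{dist}(y,\delta\mathbb Z)\le\theta\delta$, and $a_y=b^\theta$ otherwise. For every $\kappa$, the left side of (4) is at most $6\theta<\theta_0$.

Take $\vartheta=1$ at points where (5) holds for some $i$, and $\vartheta=\theta$ at the other points, all of which are deep. In both cases, $r''$ and $r'$ have equal integrals and agree outside a set of measure $\vartheta$. By Lemma B.3 and closedness of links, it suffices to approximate such a pair by pairs related through $\sim_{b^\vartheta}$, for all large $\kappa$.

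Placing the common part on $\{s\ge\vartheta\}$ and rescaling $s$, we reduce to $\vartheta=1$. After taking copies and approximating, we may assume that $r'',r'$ are positive step functions of $\tau$ with equal integrals. Let $S$ be the increasing piecewise linear homeomorphism of $[0,1]$ with $S_*r''=r'$. The map

$$(\tau,s)\longmapsto\big(S(\tau),\ s-\kappa^{-1}\log S'(\tau)\big)$$

preserves the measure $e^{\kappa s}d\tau\,ds$. The value of $r'e^{-\kappa s}$ at the image point equals the value of $r''e^{-\kappa s}$ at the original point.

This map restricts to a bijection between two subsets of the unit square whose complements have Lebesgue measure $O(1/\kappa)$. Set $r''$ and $r'$ equal to zero on the respective complements. The modified profiles are related by $\sim_{b^1}$, and they converge in $L^1$ to $r''$ and $r'$ as $\kappa\to\infty$. ∎

### B.4. Moving Mass

**Lemma B.5 (Transport).** *Let $\mu$ be positive, and let $\omega$ be as in Lemma B.4. There are $\eta>0$ and a bounded set $Q$ with the following property. Suppose that $\alpha,\beta$ are states of equal total mass such that*

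1. *their profiles are $\eta$-close at a.e. $\omega$-deep point;*
2. $\int_{Q\times\Omega}\big(|\alpha-\mu|+|\beta-\mu|\big)\le\eta$.

*Then $\mathsf{CC}\,\mathsf S^3\,\mathsf{CC}$ links $\alpha$ to every state whose profiles are copies of those of $\beta$.*

*Proof.* In this proof, we relabel points by their reference position $y$ on entering $\mathsf S^3$, and we transform $\mu$ accordingly. This preserves positivity, closeness of profiles and bounded sets. Let $W$ be the reference map of these three sweeps.

**A transition kernel.** Let each layer of $\mathsf S^3$ independently use either its reference activation or a random one. The random activation is $h_k^0(x)$ plus a uniform variable on $(-\varepsilon/2,\varepsilon/2)$ if $|x|\le R$, and a standard Gaussian variable if $|x|>R$.

Choose the probabilities so that the event $\Omega_0$ that no layer is random has measure $1-\eta_0/2$. The event $\Omega_1$ that all layers are random then has positive measure. We realize the choices of each layer by digits of the appropriate $t_i$, as Lemma B.1 requires. We also reserve a uniform variable $t^\circ\in\Omega$ that is independent of them.

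Put $Y(y,t)=W^{-1}W_t(y)$. The law of $Y(y,\cdot)$ on $\Omega_1$ has a sub-probability density $G(y,\cdot)$.

Call a sequence of increments *allowed* if every layer that reads a value $|x|\le R$ adds a number at distance less than $\varepsilon/2$ from $h_k^0(x)$. The other layers are unrestricted. The successively written values have a joint density that is positive on the open set of allowed sequences. Integrating out the intermediate values shows that $G(y,y')>0$ whenever an allowed sequence leads from $y$ to $W(y')$. This happens in the following two cases.

*Case 1: $|y-y'|<\varrho_0$, for a sufficiently small constant $\varrho_0>0$.* Use the reference increments of $y'$, and add $y'_j-y_j$ the first time coordinate $j$ is written. The sequence is allowed because, on $[-R-1,R+1]$, each $h_k^0$ is uniformly continuous and $|\bar h_k-h_k^0|\le\varepsilon/4$.

*Case 2: $|y|,|y'|>R+C_0$.* We can arrange $|x_1|>R$ after the first inward half. If $|y_1|>R+C_0$, the reference increments achieve this, and otherwise one of the layers is unrestricted. The first outward half is then unrestricted and can set $x_2=\dots=x_n=R+1$.

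Now work backwards from $W(y')$. Undo the third outward half with the reference increments. As before, the third inward half and the second outward half can be undone so as to reach $x_2=\dots=x_n=R+1$. The second inward half is unrestricted and joins the two points.

**A partition.** Put $L_0=R+C_0+2$. Divide $[-L_0,L_0]^n$ into finitely many cubes $Q_1,Q_2,\dots$ of side less than $\min(1,\varrho_0/2)$, and let $Q_0$ be the complement. By the two cases, $G>0$ on $Q_j\times Q_l$ whenever the closures of these pieces meet. The corresponding adjacency graph is connected. Set

$$Q=[-L_0-1,L_0+1]^n,\qquad m=\min_{j\ge0}\int_{Q_j\cap Q}\mu>0,\qquad\eta=\eta_0m/4 .$$

**A coupling of the residual masses.** Let $\chi=\min(\alpha,\beta)$, and define

$$p_-(y)=\int_\Omega\big(\alpha-(1-\tfrac{\eta_0}2)\chi\big)\,dt,\qquad p_+(y)=\int_\Omega\big(\beta-(1-\tfrac{\eta_0}2)\chi\big)\,dt .$$

Write $a_j$ and $b_j$ for the integrals of $p_-$ and $p_+$ over $Q_j$. Their sums over $j$ are equal, and condition 2 gives

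$$a_j,b_j\ge\tfrac{\eta_0}2(m-\eta)\ge\eta,\qquad\sum_{j\ge1}|a_j-b_j|\le\eta .$$

Consequently, the total surplus $\sum_{j\ge0}(a_j-b_j)_+$ is at most $\eta$.

Route the surpluses to the deficits along simple paths in the adjacency graph. Let $m_{jl}$ be the amount that crosses the directed edge from $j$ to $l$. At most $\eta\le a_j$ leaves any vertex, so $m_{jj}:=a_j-\sum_{l\neq j}m_{jl}$ is non-negative. The matrix $(m_{jl})$ has row sums $a_j$ and column sums $b_l$. Hence

$$\Gamma(y,y')=m_{jl}\,\frac{p_-(y)\,p_+(y')}{a_jb_l}\qquad(y\in Q_j,\ y'\in Q_l)$$

has marginals $p_-$ and $p_+$, and it vanishes wherever $G$ does.

**The link.** Define

$$\alpha'(y,t)=\begin{cases}\chi(y,t^\circ),&t\in\Omega_0,\\ (\Gamma/G)\big(y,Y(y,t)\big),&t\in\Omega_1,\\ 0,&\text{otherwise.}\end{cases}$$

Its integral over $\Omega_1$ is $p_-(y)$. Thus $\alpha'(y,\cdot)$ and $\alpha(y,\cdot)$ have equal integrals. At deep points, $\alpha'(y,\cdot)$ is $\eta_0$-close to the copy $t\mapsto\alpha(y,t^\circ)$, because $\eta+\eta_0/2\le\eta_0$. By Lemma B.4, the first block $\mathsf{CC}$ links $\alpha$ to $\alpha'$.

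By Lemma B.1, $\mathsf S^3$ links $\alpha'$ to a state $\beta'$. In our labels, $\beta'$ equals $\chi(y,t^\circ)$ on $\Omega_0$ and vanishes outside $\Omega_0\cup\Omega_1$. For every bounded test function $\varphi$,

$$\int\!\!\int_{\Omega_1}\varphi(y')\beta'(y',t)\,dt\,dy'=\int\!\!\int_{\Omega_1}\varphi(Y(y,t))\alpha'(y,t)\,dt\,dy=\iint\varphi(y')\Gamma(y,y')\,dy\,dy' .$$

So the integral of $\beta'$ over $\Omega_1$ is $p_+$. The profiles of $\beta'$ and $\beta$ therefore have equal integrals, and as above they have $\eta_0$-close copies at deep points. Lemma B.4, applied to the second block $\mathsf{CC}$, completes the link. ∎

### B.5. Proof of Theorem 3

Take $\eta,\omega,Q$ from Lemma B.5. We show that $\mathsf H$ links $\mu$ to every density $\nu$ in a small ball around $g_*\mu$. Write $\tilde\nu=(g^{-1})_*\nu$ for $\nu$ in labels.

A small $L^1$ distance does not control $\tilde\nu/\mu$ on small sets or in the tails. We use the first and last sweeps to deal with both problems. Small random shifts treat the former, and long random jumps treat the latter.

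**The outer sweeps.** Fix $L\ge R+C_0$ so large that $|z|<L-C_0$ on $Q$ and $2nC_0/L\le\eta/4$. Let $\xi_i,v_j,\sigma_k$ be independent uniform variables, and put

$$s_j=e^{-M(1+v_j)}\qquad(j=1,\dots,n).$$

We take $M$ so large that $|s|<\min(1,\varepsilon/4,\omega)$ and $|D^{-1}s|<\omega$ for each of the finitely many values $D$ of $Dg$. Two more requirements on $M$ appear below.

In both outer sweeps, a layer $k$ that reads $x_i$ gets the activation

$$\bar h_k(x)+J\sigma_k\,\mathbf 1\{|x|>L(1+\xi_i)\},$$

where $J>0$ is chosen last. We say that the layer *jumps* if the indicator is one. For each $j$, one layer of the first sweep that writes $x_j$ also adds $s_j$. Likewise, one such layer of the last sweep adds $-s_j$. Each random variable is extracted from the $t_i$ that belongs to the coordinate being read, so Lemma B.1 applies.

Let $\mu_1,\nu_1$ be densities that agree with $\mu,\nu$ on $[-3L,3L]^n$ and are supported in some cube $[-L',L']^n$. They can be chosen arbitrarily close to $\mu,\nu$, so it suffices to link $\mu_1$ to $\nu_1$.

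Let $\alpha$ be the state that the first sweep produces from $\mu_1$. Let $\beta$ be the state that the last sweep sends to $\nu_1$. To evaluate them at a label $z$, we start at the corresponding reference position and trace the first sweep backwards, or the last sweep forwards. Until a jump occurs, the traced point stays within $C_0$ of $z$.

Call $t$ *quiet* for $z$ if $|z_i|<L(1+\xi_i)-C_0$ for all $i$. Call it *loud* if $|z_i|>L(1+\xi_i)+C_0$ for some $i$. The remaining $t$ have measure at most $2nC_0/L\le\eta/4$. For quiet $t$, there is no jump and the trace stays in $[-3L,3L]^n$.

**Condition 2 of Lemma B.5.** For $z\in Q$, every $t$ is quiet. On $Q$, the states $\alpha,\beta$ are therefore those obtained from $\mu,\nu$ with the jump terms omitted. These activations converge uniformly to the reference activations as $M\to\infty$. By Lemma A.1,

$$\int_{Q\times\Omega}\big(|\alpha-\mu|+|\beta-\mu|\big)\le o(1)+\|\nu-g_*\mu\|,$$

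where $o(1)$ depends on $M$ but not on $\nu$, $L'$ or $J$. Condition 2 thus holds if $M$ is large and $\|\nu-g_*\mu\|\le\eta/2$.

**Condition 1 for loud $t$.** Every coordinate is read during a sweep, so some layer jumps. Consider the first half-sweep, in the direction of tracing, that contains a jump. Which of its layers jump does not depend on the $\sigma_k$. A jumping layer adds $\pm J\sigma_k$ to a coordinate that the other half-sweep does not write.

Conditionally on all other variables, the trace therefore ends in $[-L',L']^n$ with probability at most $2L'/J$. Hence $\alpha(z,t)=\beta(z,t)=0$ for all loud $t$ outside a set of measure $4L'/J$. Given $L'$, we choose $J$ so that this is at most $\eta/4$.

**Condition 1 for quiet $t$.** Let $z$ be deep and put $D=Dg(z)$. The small shifts do not change any reference increment, so

$$\alpha(z,t)=\mu(z-s),\qquad\beta(z,t)=\tilde\nu(z-D^{-1}s).$$

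Replace $\beta(z,\cdot)$ by the copy $\beta^*(z,\cdot)$ obtained from the rotations $v_j\mapsto v_j-M^{-1}\log D_{jj}$ modulo $1$. This leaves condition 2 and the estimate for loud $t$ intact. Unless a rotation wraps around, it replaces $s$ by $Ds$. Thus

$$\beta^*(z,t)=\tilde\nu(z-s)$$

for all quiet $t$ outside a set of measure $O(1/M)$. We now fix $M$ so that this measure is at most $\eta/4$.

With $M$ fixed, the law of $s$ has a bounded density. Since $\mu$ is positive, the set

$$\big\{x\in[-3L,3L]^n:\ \tilde\nu(x)/\mu(x)\notin[e^{-\eta},e^\eta]\big\}$$

has Lebesgue measure tending to zero with $\|\tilde\nu-\mu\|=\|\nu-g_*\mu\|$. For all $\nu$ in a sufficiently small ball around $g_*\mu$, the point $z-s$ hits this set with probability at most $\eta/4$, uniformly in $z$. The radius of this ball does not depend on $L'$ or $J$.

The four exceptional sets have total measure at most $\eta$. Hence $\alpha$ and $\beta^*$ satisfy both conditions of Lemma B.5, and the middle part of $\mathsf H$ links $\alpha$ to $\beta$. Together with the outer sweeps, this links $\mu_1$ to $\nu_1$ and proves the first assertion.

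**Density of the full image.** For $U=\Theta$, all activations are admissible, and we take the identity as the reference flow. The size restrictions in Lemmas B.1 and B.3 served only to ensure admissibility, so they disappear. In Lemma B.4, we may then put $r''=r$ and use $b^1$ everywhere. Thus $\mathsf{CC}$ links any two states whose profiles have equal integrals.

Let the outer sweeps be the identity, and let every layer of $\mathsf S^3$ add an independent Gaussian variable. The kernel $G$ is now positive everywhere. For any density $\nu$, put

$$\alpha'(y,t)=\frac{\mu(y)\,\nu(Y(y,t))}{G(y,Y(y,t))}.$$

As in the proof of Lemma B.5, the profiles of $\alpha'$ integrate to $\mu$, and those of its image under $\mathsf S^3$ integrate to $\nu$. Therefore $\mathsf H$ links $\mu$ to $\nu$. ∎

## C. Consequences for Flow Architectures

**Proof of Lemma 4.** With fewer than $n$ layers, there is a Euclidean unit vector $v$ orthogonal to all $w_k$. The composition then satisfies $f(x+\tau v)=f(x)+\tau v$. Write a standard Gaussian vector as $Z=Z_\perp+\tau v$. We obtain

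$$v^Tf(Z)=v^Tf(Z_\perp)+\tau,$$

where $\tau\sim\mathcal N(0,1)$ is independent of the first summand. This variable cannot have variance $1/4$. ∎

**Proof of Theorem 5.** We adapt the entropy method for smooth superpositions (Vitushkin, 1954; Kolmogorov & Tikhomirov, 1959). Let $\mathcal X$ be the Banach space of $C^{1/2}$ functions that vanish outside $[0,1]^n$ and have integral zero. Let $\mathcal O$ be the non-empty open set of those $\phi\in\mathcal X$ for which $\gamma+\phi>0$ everywhere.

Fix an integer $m$ and bounded open rational cubes $B\subseteq(0,1)^n$ and $B'\subset\mathbb R^n$. Let $\mathcal F_m$ consist of the compositions of at most $m$ planar maps, not necessarily invertible, with $|u|,|w|,|b|,|h(0)|,\operatorname{Lip}(h)\le m$. Let $\mathcal X(m,B,B')$ be the set of $\phi\in\mathcal O$ for which some $F\in\mathcal F_m$ satisfies

$$\int\varphi\,(\gamma+\phi)=\int_{B'}\varphi(F(z))\,\gamma(z)\,dz\qquad\text{for all }\varphi\in C_c(B).\tag{6}$$

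**These sets cover all representable densities.** Suppose that $\gamma+\phi=f_*\gamma$, where $f$ is a composition of planar $\mathcal L$-diffeomorphisms. Each layer is a diffeomorphism between open sets of full measure (Koenen et al., 2021, Lemma 3). Hence there is an open set of full measure on which $f$ is injective and whose trajectories stay in these sets.

Pick a point of this set that is mapped into $(0,1)^n$. Every activation is $C^1$ near the argument it receives, except when $u=0$ or $w=0$, in which case it can be taken constant. Extending these local pieces to Lipschitz functions gives an $F\in\mathcal F_m$ that agrees with $f$ on a small cube $B'$. Then (6) holds for every rational cube $B\subseteq f(B')\cap(0,1)^n$.

**Each of the sets is nowhere dense.** Suppose that the closure of $\mathcal X(m,B,B')$ contains a ball around some $\phi_0$. Below, all constants are positive and independent of the small parameter $\delta$.

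Choose $T\ge c_1\delta^{-n}$ disjoint open cubes of side $\delta$ in $B$. Fix a non-zero smooth function $\varphi$ with integral zero and compact support in $(0,1)^n$. Let $\varphi_j$ be the translate of $\varphi(\cdot/\delta)$ that is supported in the $j$-th cube. For small $c_2$, all the functions

$$\phi_\sigma=\phi_0+c_2\,\delta^{1/2}\sum_{j=1}^T\sigma_j\varphi_j,\qquad\sigma\in\{0,1\}^T,$$

lie in the ball. Replace them by sufficiently close elements of $\mathcal X(m,B,B')$, with associated maps $F_\sigma$. For $\sigma\ne\sigma'$, there is then an index $j$ with

$$\Big|\int\varphi_j\,(\phi_\sigma-\phi_{\sigma'})\Big|\ge c_3\,\delta^{n+1/2}.$$

The densities $\gamma+\phi_\sigma$ are uniformly bounded. By (6), the points of $B'$ that $F_\sigma$ or $F_{\sigma'}$ maps into the $j$-th cube have Gaussian measure $O(\delta^n)$. Since $\operatorname{Lip}(\varphi_j)=O(1/\delta)$, the integral above is at most $c_4\,\delta^{n-1}\sup_{B'}|F_\sigma-F_{\sigma'}|$ in absolute value. The $2^T$ maps $F_\sigma$ are therefore $c_5\delta^{3/2}$-separated on $B'$.

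On the other hand, the $m$-Lipschitz functions with $|h(0)|\le m$ on a bounded interval are covered by $\exp(O(1/\epsilon))$ uniform balls of radius $\epsilon$ (Kolmogorov & Tikhomirov, 1959). On $B'$, a map in $\mathcal F_m$ depends Lipschitz continuously on its weights and on the restrictions of its activations to a fixed bounded interval. An $\epsilon$-separated subset of $\mathcal F_m$ thus has at most $\exp(O(1/\epsilon))$ elements. We obtain $\delta^{-n}=O(\delta^{-3/2})$, which is false for $n\ge2$.

By Baire's theorem, the countably many sets $\mathcal X(m,B,B')$ do not cover $\mathcal O$. Any remaining $\phi$ gives the required density $p=\gamma+\phi$. ∎
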